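# Local linear convergence of the incomplete Hessian Newton method with an indefinite incomplete Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** The incomplete Hessian Newton method (IHN) of Xie and Ni is known to converge linearly when the Hessian $H_*$ and the incomplete Hessian $M_*$ are positive definite at the minimizer. We show that $M_*$ need only be nonsingular. The IHN directions are unchanged, the step lengths may have either sign, and every step satisfies the Wolfe conditions. We assume that the incomplete Hessian is Lipschitz, that the starting point is near the minimizer (anywhere, for a quadratic), and that the first direction is not orthogonal to the gradient. Every line search that overshoots by a fixed fraction and passes two simple tests then gives Q-linear convergence, and such steps always exist. Given bounds of ratio $\kappa$ on the moduli of the eigenvalues of $M_*^{-1}H_*$, an explicit line search reduces the objective error by the factor $\kappa$ every $O(\kappa\ln^5\kappa)$ iterations after a start-up phase, in any dimension. This is optimal up to logarithms. Examples show that neither overshooting nor locality can be dropped. Under a nondegeneracy condition, the results extend to manifolds of minimizers.

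**Keywords** Unconstrained minimization · Incomplete Hessian matrix · Indefinite matrix · Wolfe conditions · Convergence analysis

## 1 Introduction

Consider the minimization of a twice continuously differentiable function $f$ on an open set $\mathcal D\subset R^n$, where $n$ is too large for the dense Hessian $H(x)$ to be formed. Xie and Ni [15] proposed to keep only the entries of $H(x)$ in a symmetric sparse pattern, and to use the resulting matrix $M(x)$ in Newton's equation. Together with a Wolfe line search, this is the incomplete Hessian Newton method (IHN).

Their main rate theorem [15, Theorem 3] gives Q-linear convergence under four hypotheses: the iterates converge to $x^*$, both $H_*=H(x^*)$ and $M_*=M(x^*)$ are positive definite, unit steps are eventually accepted, and $\rho(M_*^{-1}H_*)<2$. The factor obtained is $\rho(I-M_*^{-1}H_*)$. It is at least $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the ratio of the extreme eigenvalues of $M_*^{-1}H_*$.

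Definiteness of $M_*$ is a serious restriction, since deleting entries can make a positive definite matrix indefinite already for $n=3$. Xie and Ni report that this is common in their application. They then switch to a truncated direction, for which they give no rate.

The sharp rates known for descent methods also require a positive definite metric or an assumed bound on the angle between direction and gradient [4, 14]. The same is true of work on relaxed or accelerated step lengths [2, 6, 7, 10]. Shea and Schmidt [12] allow negative Wolfe steps along indefinite second order directions, but their analysis assumes that the directions stay away from orthogonality to the gradient.

For quadratic $f$, IHN with exact line search is the minimal residual iteration, whose standard bound needs definiteness [5]. Indefinite linear systems can be solved by MINRES [9], which uses other directions, or by Richardson steps of both signs [3], which are not subject to a descent condition. Steps of alternating sign have also been used for min-max problems [13].

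In this paper we prove the angle condition instead of assuming it. When the direction is almost orthogonal to the gradient, an exact line search nearly reverses their inner product, and a longer step enlarges it. Let $\kappa$ now bound the ratio of the extreme moduli of the nonzero eigenvalues of $M_*^{-1}H_*$. For Lipschitz $M$, nonsingular $M_*$, and a start near $x^*$ at which this inner product is nonzero, we obtain two results.

- Theorem 1 gives an eventual Q-linear factor $1-c/\kappa^2$ for a class of overshooting Wolfe line searches, with $c$ depending only on the line search constants.
- Theorem 2 gives the R-linear factor $1-c/(\kappa\ln^4\kappa)$ for one explicit Wolfe line search that uses spectral bounds. The order of the rate in [15] thus survives, up to logarithms, without definiteness.

Neither result needs unit steps or $\rho(M_*^{-1}H_*)<2$. Both allow a nondegenerate manifold of minimizers, a setting that is understood for definite metrics [11]. To our knowledge, no linear rate was previously known for Wolfe steps along unmodified indefinite directions without an angle assumption.

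Section 2 defines the method, and Sects. 3 and 4 prove the two theorems. Section 5 treats the chemical database problem of [15]. Section 6 shows the limits of any further improvement.

## 2 The IHN method with signed step lengths

Let $g$ be the gradient of $f$. Wherever $M(x)$ is nonsingular, put
$$p(x)=-M(x)^{-1}g(x),\qquad \psi(x)=-g(x)^Tp(x).\tag{1}$$
A subscript $k$ denotes evaluation at $x_k$. If $\psi_k\ne0$, one of $\pm p_k$ is a descent direction, and we set
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kp_k,\qquad \alpha_k\psi_k>0.\tag{2}$$
The step must satisfy the Wolfe conditions
$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\tag{3}$$
where $0<c_1<\frac12<c_2<1$. For positive definite $M$ this is exactly the method of [15].

With $y_k=g_{k+1}-g_k$, define
$$\theta_k=\frac{y_k^Tp_k}{\psi_k}=1-\frac{g_{k+1}^Tp_k}{g_k^Tp_k}.\tag{4}$$
An exact line search has $\theta_k=1$, and we say that a step *overshoots* if $\theta_k>1$. The second condition in (3) reads $\theta_k\ge1-c_2$. Expanding $(g_k+y_k)^TM_k^{-1}(g_k+y_k)$ and using the symmetry of $M_k$ gives
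$$\psi_{k+1}=(1-2\theta_k)\psi_k+y_k^TM_k^{-1}y_k+g_{k+1}^T(M_{k+1}^{-1}-M_k^{-1})g_{k+1}.\tag{5}$$
Throughout, we fix
$$0<\delta\le\min\{\tfrac1{10},\ c_2-\tfrac12,\ \tfrac13(1-2c_1)\}.$$

## 3 The convergence analysis of IHN

We write $\|\cdot\|$ for the Euclidean norm and $F(x)=f(x)-f(x^*)$.

**Assumption 1** The gradient vanishes on a connected $C^1$ manifold $\mathcal S$ through $x^*$. The matrix $H_*$ is nonzero and positive semidefinite, and its null space is the tangent space of $\mathcal S$ at $x^*$.

A positive definite $H_*$ corresponds to $\mathcal S=\{x^*\}$. Write $H_*=B^TB$ with $B$ of full row rank.

**Assumption 2** The symmetric matrices $M_*$ and $A=BM_*^{-1}B^T$ are nonsingular.

**Assumption 3** The function $M(x)$ is Lipschitz near $x^*$.

If $H_*$ is positive definite, Assumption 2 only says that $M_*$ is nonsingular. The eigenvalues $\lambda$ of $A$ are the nonzero eigenvalues of $M_*^{-1}H_*$. Multiplying $M$ by a positive constant merely rescales the step lengths, so we normalize it to have
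$$1\le|\lambda|\le\kappa.$$
Define
$$u(x)=(BB^T)^{-1}Bg(x),\qquad \mu_l=u^TA^lu,\qquad \chi(x)=\frac{|\psi(x)|}{\|u\|\,\|Au\|}.$$
For a strictly convex quadratic, $\chi$ is the absolute cosine of the angle between $p$ and the Newton direction in the $H_*$ inner product.

**Lemma 1** *Let Assumptions 1 and 2 hold, and let a superscript $+$ denote evaluation at $x^+=x+\alpha p$. As $x\to x^*$, uniformly for $|\alpha|\le3$,*
$$F=\tfrac12\|u\|^2(1+o(1)),\qquad \|p\|=O(\|u\|),\qquad \psi=\mu_1+o(\|u\|^2),\tag{6}$$
$$u^+=u-\alpha Au+o(|\alpha|\|u\|),\qquad p^TH(x^+)p=\mu_2(1+o(1)).\tag{7}$$
*If $\psi\ne0$, then*
$$\theta=\frac{\alpha\mu_2}{\psi}(1+o(1)),\qquad F-F^+=\alpha\psi\Big(1-\frac\theta2(1+o(1))\Big).\tag{8}$$
*If also $0<\theta\le2$ and Assumption 3 holds, then, with $\omega=\psi\mu_3/\mu_2^2$,*
$$\frac{\psi^+}{\psi}=1-2\theta+\omega\theta^2+o(1)=\theta^2\big[(1-1/\theta)^2+\omega-1\big]+o(1).\tag{9}$$
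*For quadratic $f$, all the $o(\cdot)$ terms vanish.*

*Proof* Let $\bar x$ be a point of $\mathcal S$ nearest to $x$, and put $v=x-\bar x$. This vector is normal to $\mathcal S$ at $\bar x$, so its distance from the range of $H_*$ is $o(\|v\|)$. Hence $\|Bv\|$ is comparable to $\|v\|$. Taylor expansion at $\bar x$ gives
$$g=H_*v+o(\|v\|),\qquad F=\tfrac12\|Bv\|^2+o(\|v\|^2).$$
Therefore $u=Bv+o(\|v\|)$, $g=B^Tu+o(\|u\|)$, and $Bp=-Au+o(\|u\|)$. Moreover,
$$y=g^+-g=-\alpha B^TAu+o(|\alpha|\|u\|).$$
These relations give (6) and (7). Integrating the second relation of (7) along the step gives (8).

Now let $0<\theta\le2$. Then $|\alpha|=O(|\psi|/\mu_2)$, and $|\psi|/\mu_2\le1+o(1)$ by (6). The second term of (5) is
$$\alpha^2(\mu_3+o(\|u\|^2))=(\omega\theta^2+o(1))\psi.$$
By Assumption 3, the third term is $O(|\alpha|\|u\|^3)=o(|\psi|)$. This proves (9). $\square$

By (8), near $x^*$ a step with $|\alpha|\le3$ satisfies (3) whenever $\frac12-\delta\le\theta\le1+2\delta$. Conversely, such a step can satisfy (3) only if $\theta\le2$.

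**Theorem 1** *Let Assumptions 1–3 hold, and put $\chi_*=\delta^3/(21\kappa)$. There is a neighborhood $U$ of $x^*$ such that the following holds for each $x_0\in U$ with $\psi_0\ne0$. At every iteration there is a step satisfying (2), (3) and*
$$\theta_k\ge1+\delta,\qquad |\psi_{k+1}|\ge\tfrac12\delta^2|\psi_k|,\qquad |\alpha_k|\le3.\tag{10}$$
*For every choice of such steps,*
$$\chi_k\ge\min\{(1+\delta)^k\chi_0,\ \chi_*\},\qquad F_{k+1}\le(1-2c_1\chi_k^2)F_k,\tag{11}$$
*and $x_k$ converges R-linearly to a point of $\mathcal S$. If $f$ is a quadratic on $R^n$, one can take $U=R^n$.*

*Proof* We first study one step from a point $x$ with $\psi\neq0$ in a sufficiently small ball about $x^*$.

As $\alpha$ runs from $0$ to $2\psi/\mu_2$, the number $\theta$ runs continuously from $0$ to $2+o(1)$. It takes the values $1+\delta$ and $1+2\delta$, and both corresponding steps satisfy (3). The two values of $(1-1/\theta)^2$ differ by more than $1.7\delta^2$. By (9), one of these steps has $|\psi^+/\psi|\ge0.85\delta^2-o(1)$, and so satisfies (10).

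Now take any step satisfying (2), (3) and (10). By (6) and (8),
$$F-F^+\ge c_1\alpha\psi=c_1\theta\chi^2\|u\|^2(1+o(1))\ge2c_1\chi^2F.$$
In particular $\|u^+\|\le(1+o(1))\|u\|$.

Put $\xi=\kappa|\psi|/\mu_2$. Then $|\omega|\le\xi$ and $\chi\ge\xi/\kappa$. By (7) and (8),
$$\|Au^+\|\le(1+2\xi+o(1))\|Au\|.$$
It follows that
$$\chi^+\ge(1-o(1))\,\frac{|\psi^+/\psi|}{1+2\xi}\,\chi.$$
If $\xi\le\delta/10$, then (9) gives $|\psi^+/\psi|\ge1+2\delta-4\xi-o(1)$, and hence $\chi^+\ge(1+\delta)\chi$. If $\xi>\delta/10$, then (10) gives
$$\chi^+\ge(1-o(1))\frac{\delta^2}{2\kappa}\,\frac{\xi}{1+2\xi}\ge\chi_*.$$
Thus $\chi^+\ge\min\{(1+\delta)\chi,\chi_*\}$, which proves (11) while the iterates remain in the ball.

Finally, $\|s_k\|=O(\chi_k\sqrt{F_k})$. The indices with $\chi_k<\chi_*$ form an initial segment on which $\chi_k$ grows geometrically. After it, $F_k$ decreases geometrically. The total path length is therefore $O(\sqrt{F_0})$, uniformly in $\chi_0$. For $U$ small enough, the iterates never leave the ball and converge R-linearly. Their limit has $u=0$, so it lies in $\mathcal S$. For a quadratic, all the estimates hold everywhere. $\square$

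The direct counterpart of [15, Theorem 3] follows.

**Corollary 1** *Let $g(x^*)=0$, let $H_*$ be positive definite and $M_*$ nonsingular, and let Assumption 3 hold. If a sequence satisfying (2), (3) and (10) converges to $x^*$, then*
$$\limsup_{k\to\infty}\frac{\|H_*^{1/2}(x_{k+1}-x^*)\|^2}{\|H_*^{1/2}(x_k-x^*)\|^2}\le1-2c_1\chi_*^2.$$

*Proof* The sequence enters $U$, and $2F(x)=\|H_*^{1/2}(x-x^*)\|^2(1+o(1))$. $\square$

Assumption 3 was used only for the last term of (5). By continuity alone that term is $o(\|u\|^2)$, which is $o(|\psi|)$ when $\chi$ is bounded below. Without Assumption 3, the theorem therefore still holds for starts with $\chi_0\ge\underline\chi>0$, with $U$ depending on $\underline\chi$. If $M_*$ is positive definite, such a lower bound is automatic.

## 4 A line search with a nearly optimal rate

We now reduce the dependence on $\kappa$ from quadratic to almost linear. The line search needs to know $\kappa$ and the normalization $|\lambda|\ge1$. Since $\kappa$ is only an upper bound, we may assume that it exceeds a large constant depending on $\delta$.

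Let $\epsilon_0>0$ be a small absolute constant, fixed below. Put
$$L=\ln\kappa,\qquad \gamma=1/L,\qquad \epsilon=\epsilon_0/L^2,\qquad \Lambda=104L/\epsilon,$$
$$\beta_j=(j/\Lambda)^{1/(1+\gamma)},\qquad N=\lceil\Lambda(2\kappa/\epsilon)^{1+\gamma}\rceil.$$
Then $N=O(\kappa L^5)$ and $2\kappa/\epsilon\le\beta_N\le\kappa^2/4$. At each iterate we compute
$$h=p^T(g(x+p)-g(x)),\qquad \bar\alpha=\psi/h.$$
By (7), $h=\mu_2(1+o(1))$. For a quadratic, $\bar\alpha$ is the exact line search step.

**Algorithm 1** (One cycle of the line search)

Start from a point with $|\bar\alpha|\ge\kappa^{-12}$, and let $h_0$ be its value of $h$. End the cycle as soon as an iterate has $h\le\kappa^{-4}h_0$.

1. [APPROACH] While $|\bar\alpha|>2\kappa^{-2}$, compute $r=\psi(x+\bar\alpha p)/\psi(x)$ and take the step
$$\alpha=\begin{cases}\bar\alpha\big/\big(1+\sqrt{\kappa^{-7}-r}\big)&\text{if }-1-\delta\le r\le\kappa^{-7},\\ \bar\alpha&\text{otherwise.}\end{cases}$$
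2. [TARGETS] Put $z_0=|\bar\alpha|$. Form the list $z_0,z_1,\dots$ from the numbers $(1+\delta)^iz_0$, $i\ge0$, that are less than $1/\beta_N$, followed by $1/\beta_N,\ 1/\beta_N,\ 1/\beta_{N-1},\ 1/\beta_{N-1},\dots$
3. [ALTERNATION] For $i=0,1,\dots$, take the step $\alpha=\frac12(\bar\alpha+z_{i+1}\operatorname{sign}\bar\alpha)$.

Step 1 makes the direction almost orthogonal to the gradient. In that position, each step length controls the size of the next one. Step 3 uses this control to follow a prescribed schedule.

Two lemmas are needed. The first bounds the length of Step 1, using orthogonality relations of the kind that go back to Akaike [1]. For a vector $e$, the *mass* of a set of eigenvalues is the squared norm of the projection of $e$ onto their eigenspaces.

**Lemma 2** *Let $\|e_0\|=1$ and $e_{k+1}=e_k-\alpha_kAe_k$, where $\psi_k=e_k^TAe_k$ and $\alpha_k=\psi_k/\|Ae_k\|^2$. Suppose that for $0\le k\le K$,*
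$$\|e_k\|^2\ge\kappa^{-7},\qquad |\alpha_k|\ge\kappa^{-2},\qquad r_k:=\psi_{k+1}/\psi_k\notin[-1-\delta/2,\,0].$$
*Then $K\le C\kappa L^2$, where $C$ depends only on $\delta$.*

*Proof* Put $d_k=e_k-e_{k+1}=\alpha_kAe_k$ and
$$D_k=\|d_k\|^2=\alpha_k\psi_k=\|e_k\|^2-\|e_{k+1}\|^2\in[\kappa^{-11},1].$$
From $e_{k+1}^TAe_k=0$ we obtain
$$d_k^Td_{k+1}=-D_{k+1},\qquad d_k^Td_{k+2}=\alpha_{k+2}e_k^TAe_{k+2}=\frac{\alpha_{k+2}}{\alpha_k}D_{k+1}.$$
Hence $\|d_k+d_{k+1}\|^2=D_k-D_{k+1}$, and $D_k$ is nonincreasing.

Suppose that $D_{k+2}\ge(1-\sigma)D_k$ for a small $\sigma>0$. Then $\|d_k-d_{k+2}\|\le2\sqrt{\sigma D_k}$, so $\alpha_{k+2}/\alpha_k=1+O(\sqrt\sigma)$ and
$$r_kr_{k+1}=\frac{D_{k+2}}{D_k}\frac{\alpha_k}{\alpha_{k+2}}=1+O(\sqrt\sigma).$$
Fix $\sigma=\sigma(\delta)$ so that this product lies in $(0,1+\delta)$. Then $r_k>0$, since otherwise both factors would be less than $-1-\delta/2$. Thus every $k\le K-2$ with $r_k<0$ has $D_{k+2}<(1-\sigma)D_k$. There are at most $22L/\sigma$ such indices.

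It remains to exclude a run of $2K_1$ consecutive indices with $r_k>0$, where $K_1=\lceil20\kappa L\rceil$. In such a run the step lengths have one sign, which we may take to be positive by changing $A$ to $-A$. Since
$$r_k=-1+\alpha_k\,\frac{e_k^TA^3e_k}{e_k^TA^2e_k},$$
they all exceed $1/\kappa$.

The mass of the negative eigenvalues then grows by at least $e^{1/\kappa}$ per step, and it never exceeds one. It is therefore at most $\kappa^{-20}$ in the first half of the run. There $\psi_k\ge\frac12\|e_k\|^2$, so $D_k\ge\|e_k\|^2/(2\kappa)$. After $K_1$ steps we get $\|e_k\|^2\le\kappa^{-10}$, a contradiction. $\square$

The second lemma estimates the polynomial produced by Step 3. As with the fast decreasing polynomials of [8], a slight departure from uniformly spaced zeros yields exponential decay away from the origin.

**Lemma 3** *Given $C_0\ge1$, the following holds if $\epsilon_0$ is small enough and $\kappa$ is large enough. Let $\Lambda\le j\le N$. For $j<i\le N$, let $a_i,a_i'$ have opposite signs and moduli between $(1-C_0\epsilon)/\beta_i$ and $(1+C_0\epsilon)/\beta_i$. Suppose that $t_l=\sum_{i>l}(a_i+a_i')$ satisfies $|t_l|\le11L$ for $j\le l\le N$. Then*
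$$q_j(\lambda)=\prod_{i>j}(1-a_i\lambda)(1-a_i'\lambda)$$
*satisfies $|q_j(\lambda)|\le\kappa^{-10}$ whenever $\max\{1,\epsilon\beta_j\}\le|\lambda|\le\kappa$.*

*Proof* Put $\eta=C_0\epsilon$ and
$$G(w)=\ln\frac{|w^2-1|+7\eta}{w^2}.$$
Consider one pair, and write $w=\beta_i/|\lambda|$ and $\tau=a_i+a_i'$. Its product is $1-\tau\lambda-|a_ia_i'|\lambda^2$, where $|\tau\lambda|\le2\eta/w$.

If $w<2$, the modulus of the product is at most $|1-w^{-2}|+2\eta/w+3\eta/w^2\le e^{G(w)}$. If $w\ge2$, the product is positive and equals
$$(1-\tau\lambda)\Big(1-\frac{|a_ia_i'|\lambda^2}{1-\tau\lambda}\Big)\le e^{-\tau\lambda}\Big(1-\frac{1-3\eta}{w^2}\Big)\le e^{-\tau\lambda+G(w)}.$$
The values of $\tau$ for the pairs with $w\ge2$ add up to one of the $t_l$. Hence
$$\ln|q_j(\lambda)|\le11L|\lambda|+\sum_{i>j}G(\beta_i/|\lambda|).$$

The function $G$ decreases on $(0,1]$ and increases on $[1,\infty)$. Its variation on $[1/\kappa,\infty)$ is at most $5L$. Comparing the sum with an integral gives
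$$\ln|q_j(\lambda)|\le11L|\lambda|+5L+\Lambda(1+\gamma)|\lambda|^{1+\gamma}\,I\Big(\frac{\beta_j}{|\lambda|},\frac{\beta_N}{|\lambda|}\Big),\tag{12}$$
where $I(w_1,w_2)=\int_{w_1}^{w_2}G(w)w^\gamma\,dw$. In (12) we have $w_1\le1/\epsilon$ and $w_2\ge2/\epsilon$.

Now $G$ is positive below $w_0=\sqrt{(1+7\eta)/2}<1$ and negative above it. Therefore
$$I(w_1,w_2)\le\max\{I(0,2/\epsilon),\ I(1/\epsilon,2/\epsilon)\}.$$
For $w\ge2$ we have $-2w^{-2}\le G(w)\le-\frac12w^{-2}$. Thus $I(1/\epsilon,2/\epsilon)\le-\epsilon/4$.

For the other integral, note that $\int_0^\infty\ln|1-w^{-2}|\,dw=0$. Indeed, the primitive $(w-1)\ln|w-1|+(w+1)\ln(w+1)-2w\ln w$ vanishes at both ends. Using $\ln(1+z)\le\sqrt z$ for $w\le2$ and $\ln(1+z)\le z$ for $w>2$, we get
$$\int_0^{2/\epsilon}G\,dw\le\int_0^\infty\ln\Big(1+\frac{7\eta}{|w^2-1|}\Big)dw+\epsilon=O(\sqrt\eta).$$
The function $G(w)(w^\gamma-w_0^\gamma)$ is nowhere positive, and its integral over $[2,3]$ is at most $-\gamma/20$. Since $\sqrt\eta=\gamma\sqrt{C_0\epsilon_0}$, a small $\epsilon_0$ gives
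$$I(0,2/\epsilon)\le O(\sqrt\eta)-\gamma/20\le-\epsilon/4.$$
The right side of (12) is thus at most $11L|\lambda|+5L-26L|\lambda|\le-10L$. $\square$

**Theorem 2** *Let Assumptions 1–3 hold. There are a neighborhood $U$ of $x^*$ and an integer $T\le C\kappa\ln^5\kappa$, with $C$ depending only on $\delta$, that have the following property. From $x_0\in U$ with $\psi_0\ne0$, take steps as in Theorem 1 until $|\bar\alpha|\ge\kappa^{-12}$, and then repeat Algorithm 1. Every step satisfies (2) and (3), and*
$$F_k\le\kappa^{-\lfloor(k-k_0)/T\rfloor}F_0\qquad\text{for }k\ge k_0:=\Big\lceil\frac{\ln(2/\chi_0)}{\ln(1+\delta)}\Big\rceil.\tag{13}$$
*The iterates converge to a point of $\mathcal S$ with R-linear factor at most $\exp(-1/(2C\kappa\ln^4\kappa))$. If $f$ is a quadratic on $R^n$, one can take $U=R^n$.*

*Proof* Near $x^*$ we have $|\bar\alpha|\ge\chi/(2\kappa)$, and $\chi_*/(2\kappa)\ge\kappa^{-12}$. By Theorem 1, the first cycle begins within $k_0$ steps.

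*The linear model.* Consider one cycle, with initial vector $\hat u$. Here $\kappa$ is fixed, and $o(1)$ refers to the first point of the cycle tending to $x^*$. Start with $e=\hat u/\|\hat u\|$, and update it by $e\mapsto e-\alpha Ae$ with the step lengths actually taken. In this proof $\mu_l=e^TA^le$, and $\psi$ and $h$ are divided by $\|\hat u\|^2$.

For any bounded number of steps with $|\alpha|\le2$, Lemma 1 gives
$$u/\|\hat u\|=e+o(1),\qquad \psi=\mu_1+o(1),\qquad h=\mu_2+o(1).$$
Since $\mu_0\le\mu_2\le\kappa^2\mu_0$, until the cycle ends we have
$$\mu_2\ge\kappa^{-4}-o(1),\qquad \mu_0\ge2\kappa^{-7},\qquad \bar\alpha=\mu_1/\mu_2+o(1).\tag{14}$$
We will show by induction that every step has
$$\tfrac12-\tfrac\delta4\le\alpha/\bar\alpha\le1+\delta,\qquad |\bar\alpha^+|\ge\kappa^{-12}.\tag{15}$$
The first condition implies (2), (3) and $|\alpha|\le2$. It also makes $\mu_0$ decrease, so $\mu_0\le1$. The second allows a new cycle to begin after any step.

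*Step 1.* Both formulas for $\alpha$ satisfy the first condition of (15). For a step given by the first formula, (9) yields
$$\psi^+/\psi=\theta^2\kappa^{-7}+o(1),$$
because $r=\omega-1+o(1)$. For the second formula, $|\psi^+/\psi|=|r|>\kappa^{-7}$. In both cases $|\psi^+|\ge\kappa^{-7}|\psi|/5$. Also $0<h^+\le2\kappa^2h$, since $F$ decreases. Hence $|\bar\alpha^+|\ge\kappa^{-9}|\bar\alpha|/10\ge\kappa^{-12}$.

After a step given by the first formula, either the cycle ends, or (14) and $|\mu_1|\le\kappa$ give $|\bar\alpha^+|\le\kappa^{-2}+o(1)$ and Step 1 ends.

All earlier steps have $\alpha=\mu_1/\mu_2+o(1)$. Since $\mu_2$ is bounded below, any bounded number of them differ by $o(1)$ from the exact iteration of Lemma 2. The tests in Step 1 and (14) imply the hypotheses of that lemma with room to spare. Step 1 therefore takes $O(\kappa L^2)$ steps.

*One step of Step 3.* Constants in $O(\epsilon)$ below are absolute. Suppose that $z=z_i\le\epsilon$, that $|\alpha|,|\bar\alpha|\le2z$, and that the mass of $\{|\lambda|\ge\epsilon/z\}$ is at most $\kappa^{-12}$. By (14),
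$$|\mu_3|\le2(\epsilon/z)\mu_2,\qquad \mu_4\le2(\epsilon/z)^2\mu_2.$$
As $z\ge\kappa^{-12}$, the $o(1)$ terms can be absorbed, and
$$\bar\alpha^+=\frac{\mu_1-2\alpha\mu_2+\alpha^2\mu_3}{\mu_2-2\alpha\mu_3+\alpha^2\mu_4}+o(1)=\bar\alpha-2\alpha+O(\epsilon z)=-z_{i+1}\operatorname{sign}\bar\alpha+O(\epsilon z).\tag{16}$$
Errors do not accumulate in (16). While it applies, $\bar\alpha$ alternates in sign and $|\bar\alpha|=z_i(1+O(\epsilon))$. Since $1\le z_{i+1}/z_i\le1+\delta$ and $z_1=(1+\delta)z_0$, both conditions of (15) hold. For $z_i\le1/\beta_N$ the mass hypothesis is empty, because $\epsilon\beta_N\ge2\kappa$.

*The pairs of Step 3.* Call the two steps with $z_i=1/\beta_j$ pair $j$. Let $a_j,a_j'$ be their step lengths, and define $t_j$ and $q_j$ as in Lemma 3. We claim that, if the cycle has not ended when pair $j$ begins, then

- (a) relation (16) has held at all earlier steps of Step 3;
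- (b) $|q_j(\lambda)|\le\kappa^{-10}$ for all eigenvalues with $|\lambda|\ge\epsilon\beta_j$;
- (c) $|t_j|\le10L$.

Observe that (b) and (14) force $\epsilon\beta_j>1$.

The claim holds for $j=N$. Assume it for all indices above $j$. The mass of $\{|\lambda|\ge\epsilon\beta_{j+1}\}$ is at most $\kappa^{-20}$ before the first step of pair $j+1$. Before the second step it is at most $(1+2\kappa)^2\kappa^{-20}\le\kappa^{-12}$. So (16) applies to both steps, which proves (a).

For $i>j$ we have $\beta_i/\beta_{i-1}\le1+2/\Lambda\le1+\epsilon$. Hence the completed pairs have the form required in Lemma 3, with an absolute constant $C_0$. This fixes $\epsilon_0$. Also $j\ge\Lambda$ and $|t_j|\le|t_{j+1}|+1\le11L$. Lemma 3 now gives (b).

Suppose that $t_j>10L$. For $1\le\lambda<\epsilon\beta_j$, all factors of $q_j(\lambda)$ are positive, so $q_j(\lambda)\le e^{-t_j\lambda}\le\kappa^{-10}$. Together with (b), this leaves mass at most $\kappa^{-20}$ outside $(-\epsilon\beta_j,-1]$.

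Let $m$ be the sum, over the eigenvalues in that interval, of $|\lambda|$ times the mass of $\lambda$. By (14), $m\ge\kappa^{-7}$. Thus $|\mu_1|\ge m/2$ and $\mu_2\le2\epsilon\beta_jm$. This gives $|\mu_1|/\mu_2\ge1/(4\epsilon\beta_j)$, whereas (a) gives $|\bar\alpha|\le2/\beta_j$, a contradiction. The case $t_j<-10L$ is symmetric, and (c) follows.

*Conclusion.* The cycle ends before any pair with $\epsilon\beta_j\le1$ is taken. Its length is at most
$$T=O(\kappa L^2)+O(L/\delta)+2N=O(\kappa L^5).$$
At its end $\mu_0\le\mu_2\le\kappa^{-2}+o(1)$. By (6), $F$ has been reduced by at least the factor $\kappa$, which proves (13).

The path length of a cycle is $O(T\|\hat u\|)$, and these bounds decrease geometrically. For small $U$, the iterates therefore stay where the estimates hold and converge at the stated rate. For a quadratic, the linear model is exact. $\square$

An iteration of Algorithm 1 uses at most three gradients and two solves with incomplete Hessians. The theorem is a statement in exact arithmetic. Its constant $C$ is large, and for nonquadratic $f$ the neighborhood $U$ may be very small. We make no claim about practical performance.

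## 5 The IHN method for the chemical database problem

The application in [15] minimizes
$$E(Y_1,\dots,Y_n)=\tfrac14\sum_{i<j}w_{ij}\big(\|Y_i-Y_j\|^2-d_{ij}^2\big)^2,$$
where the $d_{ij}$ are given distances and the $w_{ij}$ are positive weights. The pattern of $M$ comes from a distance cutoff. Since $E$ is invariant under rigid motions, its Hessian is singular everywhere. The rate theorems of [15] therefore do not apply to $E$ as stated, even when $M$ is positive definite.

**Corollary 2** *Let $Y^*$ be a local minimizer of $E$ at which the null space of the Hessian consists of the infinitesimal rigid motions, and let the columns of $Z$ be a basis of that space. If $M_*$ and $Z^TM_*Z$ are nonsingular, then Theorems 1 and 2 apply at $Y^*$.*

*Proof* Assumption 1 holds with $\mathcal S$ a piece of the orbit of $Y^*$ under rigid motions. Assumption 3 holds because $M$ is polynomial. If $Aw=0$, then $v=M_*^{-1}B^Tw$ lies in the range of $Z$ and satisfies $Z^TM_*v=0$. Hence $v=0$ and $w=0$, which gives Assumption 2. $\square$

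## 6 Examples showing the limits of the results

**Theorem 3** *Use the tridiagonal pattern.*

*(i) There is a smooth strongly convex $f$ on $R^3$, with $M(x)$ nonsingular everywhere, that has the following two properties. First, every neighborhood of $x^*$ contains a nonempty open set of starts from which all sequences satisfying (2), (3) and $\theta_k\le1$ stay away from $x^*$. Second, there is a nonempty open set of starts from which all sequences satisfying (2) and (3) stay away from $x^*$.*

*(ii) For every $\kappa>3$ and even $k\ge2$, there is a strictly convex quadratic with $\frac12\le|\lambda(M^{-1}H)|\le\frac\kappa2$, and a start with $\chi_0\ge1/\kappa$, such that all real step lengths give*
$$F_k\ge\frac23\Big(\frac{\kappa-3}{\kappa+3}\Big)^kF_0.$$

*Proof* The matrix
$$W(b)=\begin{pmatrix}1&b&1/2\\ b&1&b\\ 1/2&b&1\end{pmatrix}$$
is positive definite for $b^2<3/4$. Let $M$ be its tridiagonal part, with $b^2\ne1/2$. Then $M^{-1}W(b)$ has eigenvalues $1$, $1/2$ and $(3-4b^2)/(2-4b^2)$. The last takes every value in $(-\infty,0)\cup[3/2,\infty)$.

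(i) Let $f(x)=\frac12x^TW(0.8)x+\varphi(x^{(2)})$, where $x^{(2)}$ is the second coordinate. The function $\varphi$ is smooth and compactly supported, with $\varphi'(0)=0$, so that $x^*=0$. We take $|\varphi''|$ small enough to preserve strong convexity and the nonsingularity of $M$.

Suppose that $\bar x\ne0$ and $\psi(\bar x)=0$. For $x$ near $\bar x$, strong convexity and (3) give $\|s\|=O(|\psi|)$. As in (8), we have $\alpha=\theta\psi(1+o(1))/(p^THp)$ and $1-c_2\le\theta\le2$. Identity (5) then gives
$$\psi^+=(1-\theta\Gamma+o(1))\psi,\qquad \Gamma=2+\frac{\varphi'''(\bar x^{(2)})\,(p^{(2)})^3}{p^THp},$$
where $\Gamma$ is evaluated at $\bar x$.

If $|1-\theta\Gamma|$ is uniformly less than one for the permitted $\theta$, then $\psi_k$ decreases geometrically near $\bar x$. The total displacement is then $O(|\psi_0|)$, so all sequences starting close enough to $\bar x$ stay close to it. This happens for $\theta\le1$ if $0<\Gamma<2$, and for all Wolfe steps if $\Gamma=1/2$.

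For the first property, let $\varphi(t)=t^3/6$ near $0$. The map $x\mapsto p(x)$ is a local diffeomorphism at $0$. On the segment $p=\varrho(t,-1,t)^T$, $0\le t\le0.8$,
$$\psi=p^TMp=\varrho^2(2t^2-3.2t+1)+O(\varrho^3).$$
For small $\varrho>0$ this changes sign. At a zero, $\Gamma=2-\varrho^3/(p^THp)\in(0,2)$.

For the second property, choose $\bar x$ with $\bar x^{(2)}\ne0$ on the cone $\psi=0$ of the unperturbed quadratic. This is possible because the cone spans $R^3$. There $p^{(2)}\ne0$, since otherwise $p^TMp=\|p\|^2$. Prescribe $\varphi'=\varphi''=0$ at $\bar x^{(2)}$, and choose $\varphi'''$ there so that $\Gamma=1/2$. Two cubic monomials with narrow smooth cutoffs realize both prescriptions with $|\varphi''|$ as small as desired.

(ii) We use the classical Chebyshev argument. Put $l=k/2$. Let $\zeta_0,\dots,\zeta_l$ be the extremal points of the Chebyshev polynomial $T_l$ shifted to $[9/4,\kappa^2/4]$, and let $\ell_i$ be their Lagrange polynomials. Then
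$$\Theta:=\sum_i|\ell_i(0)|=T_l\Big(\frac{\kappa^2+9}{\kappa^2-9}\Big)\le\Big(\frac{\kappa+3}{\kappa-3}\Big)^l.$$
Put $\pi_i=|\ell_i(0)|/\Theta$. By interpolation and the Cauchy–Schwarz inequality, $\sum_i\pi_iQ(\zeta_i)^2\ge\Theta^{-2}$ for every polynomial $Q$ of degree at most $l$ with $Q(0)=1$.

Take $H$ to be a direct sum of matrices $W(b)$ that realizes all the eigenvalues $\pm\sqrt{\zeta_i}$. Give $u_0$ mass $2\pi_i/3$ at $\sqrt{\zeta_i}$ and mass $\pi_i/3$ at $-\sqrt{\zeta_i}$. Then $\mu_0=1$, $\mu_1\ge1/2$ and $\mu_2\le\kappa^2/4$, so $\chi_0\ge1/\kappa$.

Any $k$ steps give $u_k=q(A)u_0$ with $\deg q\le k$ and $q(0)=1$. Writing the even part of $q$ as $Q(\lambda^2)$, we obtain
$$F_k/F_0\ge\tfrac23\sum_i\pi_iQ(\zeta_i)^2\ge\tfrac23\Theta^{-2}.\qquad\square$$

Part (i) shows that the Wolfe conditions alone, or even an exact line search, do not suffice for indefinite $M$. It also shows that no global theorem holds for the unmodified directions. Part (ii) shows that the rate in Theorem 2 is optimal, among bounds independent of the dimension, up to the factor $\ln^4\kappa$. We do not know whether that factor can be removed.

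## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. arXiv:2309.07879 (2023)
3. de Boor, C., Rice, J.R.: Extremal polynomials with application to Richardson iteration for indefinite linear systems. SIAM J. Sci. Stat. Comput. **3**, 47–57 (1982)
4. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185–1199 (2017)
5. Eisenstat, S.C., Elman, H.C., Schultz, M.H.: Variational iterative methods for nonsymmetric systems of linear equations. SIAM J. Numer. Anal. **20**, 345–357 (1983)
6. Gu, R.: Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705 (2026)
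7. He, C., Jiang, X.: Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917 (2026)
8. Ivanov, K.G., Totik, V.: Fast decreasing polynomials. Constr. Approx. **6**, 1–20 (1990)
9. Paige, C.C., Saunders, M.A.: Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. **12**, 617–629 (1975)
10. Pronzato, L., Wynn, H.P., Zhigljavsky, A.A.: Asymptotic behaviour of a family of gradient algorithms in $R^d$ and Hilbert spaces. arXiv:0802.4382 (2008)
11. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)
12. Shea, B., Schmidt, M.: Don't be so positive: negative step sizes in second-order methods. arXiv:2411.11224 (2024)
13. Shugart, H., Altschuler, J.M.: Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423 (2025)
14. Uschmajew, A., Vandereycken, B.: A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020 (2021)
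15. Xie, D., Ni, Q.: An incomplete Hessian Newton minimization method and its application in a chemical database problem. Comput. Optim. Appl. **44**, 467–485 (2009)
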